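\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\title{Incomplete Pairwise Comparison Matrices and the Worst Violations of Linear Order Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let preferences among $n$ alternatives form a weakly connected directed acyclic graph, with every edge represented by the same number $b>1$ in an incomplete pairwise comparison matrix. Csat\'o and R\'onyai found that the two standard weighting methods may rank the loser of a comparison above its winner. We determine how far this can go. For the Logarithmic Least Squares Method, the largest ratio of the loser's weight to the winner's weight is $b^{V(n)}$, where $V(n)=(n^2/6)^{1/3}-\Theta(n^{1/6})$. For the Eigenvector Method with the eigenvalue-optimal completion, the ratio is always below $n$, and for fixed $b$ its maximum is asymptotic to $n(1-b^{-2})/(2\ln b)$. Out of $M\geq 10$ known comparisons, the first method can reverse $M-9$ but no more. The second can reverse all except a number that depends only on $b$.

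\medskip
\noindent\textbf{JEL classification number}: C44

\medskip
\noindent\textbf{AMS classification number}: 05C35, 15A18, 90B50, 91B08
\end{abstract}

\section{Introduction} \label{Sec1}

A weighting method turns judgements about pairs of alternatives into a single vector of priorities. The judgement $a_{ij}$ estimates the ratio of the weights of alternatives $i$ and $j$, and in many applications it is available only for some of the pairs \cite{Saaty1980,Harker1987}.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}: An $n\times n$ array $\mathbf{A}=[a_{ij}]$ with ones on the diagonal is an \emph{incomplete pairwise comparison matrix} if, for each $i\neq j$, the entries $a_{ij}$ and $a_{ji}$ are either both missing, or positive with $a_{ij}a_{ji}=1$. A \emph{completion} fills in the missing entries subject to the latter rule.
\end{definition}

\begin{definition}
\emph{Logarithmic Least Squares Method} ($LLSM$) \cite{Crawford1985,BFR2010}: The $LLSM$ weight vector is the positive vector $\mathbf{w}$ minimizing the sum of $[\ln a_{ij}-\ln(w_i/w_j)]^2$ over the known entries.
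\end{definition}

\begin{definition}
\emph{Eigenvector Method} ($EM$) \cite{Saaty1980,Shiraishi1998}: The \emph{optimal completion} of $\mathbf{A}$ is the completion with the smallest Perron eigenvalue. The $EM$ weight vector is its right Perron eigenvector.
\end{definition}

If the graph of known comparisons is connected, then the optimal completion exists and is unique, and both weight vectors are unique up to a positive factor \cite[Theorems 2 and 4]{BFR2010}.

Csat\'o and R\'onyai \cite{CR2016} showed that both methods can contradict a stated preference even though the preferences are acyclic. For $LLSM$, they also gave a family of graphs on which the contradiction is arbitrarily strong. Later work has concentrated on avoiding such violations. Faramondi, Oliva and Boz\'oki \cite{Faramondi2020} add ordinal constraints to $LLSM$. Csat\'o proves that the lexicographically optimal completion removes the violations for acyclic preferences \cite{Csato2024}, and gives conditions that exclude them in the best--worst method \cite{CsatoBWM}. The subject is surveyed in \cite[Section 4]{CB2026}. To our knowledge, neither the largest possible size nor the largest possible number of violations has been determined for either method.

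Our analysis of $LLSM$ relies on electrical networks. The closest work in that area concerns the total absolute flow when a unit current passes between the endpoints of an edge. Its maximum over the edges is the competitive ratio of electrical routing \cite{LN2009,KM2011}, and a standard example with parallel paths shows that it can be of order $\sqrt{n}$ \cite[Example 1.1]{SRS2018}. We borrow the idea of summing over the level cuts of a potential from this literature \cite{KM2011,FKPS2024}. The exponent $2/3$ is familiar from the Even--Tarjan bound for maximum flows in networks with unit capacities and no parallel edges \cite{ET1975}.

Section~\ref{Sec2} defines the size and the number of violations. Section~\ref{Sec3} contains the main result, the largest size for $LLSM$ with its leading constant and the order of the second term (Theorem~\ref{Theo1}), followed by the exact largest number (Theorem~\ref{Theo2}). Section~\ref{Sec4} shows that, for a fixed intensity of preference, the largest size for $EM$ is only linear in $n$, and finds the constant (Theorem~\ref{Theo3}). Nevertheless, $EM$ can also reverse all but a bounded number of comparisons (Theorem~\ref{Theo4}). Section~\ref{Sec5} lists some open questions.

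\section{Measuring violations of linear order preservation} \label{Sec2}

Throughout, $G$ is a weakly connected directed acyclic graph without parallel edges on $n\geq2$ alternatives. An edge $i\to j$ means that $i$ is preferred to $j$.

\begin{definition}
\emph{Ordinal pairwise comparison matrix of $G$} \cite{CR2016}: For $b>1$, the matrix $\mathbf{A}(G,b)$ has $a_{ij}=b$ and $a_{ji}=1/b$ for each edge $i\to j$. Its other off-diagonal entries are missing.
\end{definition}

\begin{definition}
\emph{Reversed and respected edges}: A weight vector $\mathbf{w}$ \emph{reverses} the edge $i\to j$ if $w_i<w_j$, and \emph{respects} it if $w_i>w_j$.
\end{definition}

\emph{Linear order preservation} ($LOP$), the axiom of \cite{CR2016}, demands that no edge be reversed. Counting the violated preferences is a traditional way to compare weighting methods \cite{GK1993}. We also measure the extent of a single violation.

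\begin{definition}
\emph{Worst violation ratio}: For a weighting method $X$, let $\rho^{X}(n,b)$ be the maximum of $w_j/w_i$ over all graphs $G$ on $n$ alternatives and all edges $i\to j$ of $G$, where $\mathbf{w}$ is the vector assigned to $\mathbf{A}(G,b)$ by $X$.
\end{definition}

This ratio does not depend on the normalization of the weights, and $LOP$ fails precisely when it exceeds $1$.

\begin{notation}
We put $\beta=\ln b$ and $x_+=\max\{x,0\}$. An arrow between two sets of vertices stands for all edges from the first set to the second. The constants hidden in $O(\cdot)$ are absolute in Section~\ref{Sec3}, and may depend on $b$ in Section~\ref{Sec4}.
\end{notation}

\section{The worst violations and the Logarithmic Least Squares Method} \label{Sec3}

Let $y_i=\log_b w_i^{LLSM}$. The vector $\mathbf{y}$ minimizes $\sum_{i\to j}(1-y_i+y_j)^2$, so it is characterized by
\begin{equation} \label{normal}
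\sum_{i\to j}(1-y_i+y_j)(x_i-x_j)=0 \qquad\text{for all } \mathbf{x}\in\mathbb{R}^n.
\end{equation}
In particular, $\rho^{LLSM}(n,b)=b^{V(n)}$, where $V(n)$ is the largest value of $y_v-y_u$ on an edge $u\to v$ and is independent of $b$.

\begin{theorem} \label{Theo1}
For every $n\geq2$, we have $V(n)\leq\left((n-1)^2/6\right)^{1/3}-1$. Furthermore, there are constants $c_1,c_2>0$ such that, for all sufficiently large $n$,
\[
\left(\frac{n^2}{6}\right)^{1/3}-c_1n^{1/6}\;\leq\; V(n)\;\leq\;\left(\frac{n^2}{6}\right)^{1/3}-c_2n^{1/6}.
\]
\end{theorem}

The proof is prepared by three propositions. If $u\to v$ is a bridge, then \eqref{normal}, applied to the indicator vector of one side, gives $y_v-y_u=-1$. Hence only the other edges need attention.

\begin{notation}
Let $H$ be a connected simple undirected graph on $n$ vertices, and let $u\neq v$ be two of them. The \emph{potential} $\varphi$ of the unit current from $v$ to $u$ is the unique vector with $\varphi_u=0$ and
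\begin{equation} \label{current}
\sum_{ij\in H}(\varphi_i-\varphi_j)(x_i-x_j)=x_v-x_u \qquad\text{for all } \mathbf{x}\in\mathbb{R}^n.
\end{equation}
Let
\[
R=\varphi_v \qquad\text{and}\qquad \ell=\sum_{ij\in H}|\varphi_i-\varphi_j|.
\]
Then $R>0$ is the effective resistance between $u$ and $v$, and $0\leq\varphi_i\leq R$ for all $i$ by the maximum principle.
\end{notation}

\begin{proposition} \label{Prop1}
Suppose that the edge $u\to v$ is not a bridge of $G$, and let $H$ consist of the other edges. Then
\[
(1+R)(y_v-y_u)=\sum_{i\to j\text{ in }H}(\varphi_i-\varphi_j)-R\;\leq\;\ell-2-R.
\]
In particular, $y_v-y_u\leq \ell/(1+R)-1$.
\end{proposition}

\begin{proof}
Take $\mathbf{x}=\varphi$ in \eqref{normal}. The edge $u\to v$ contributes $-R(1+y_v-y_u)$. By \eqref{current} with $\mathbf{x}=\mathbf{y}$, the edges of $H$ contribute $\sum(\varphi_i-\varphi_j)-(y_v-y_u)$. This gives the equality.

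Let $X$ be the set of vertices reachable from $v$ by a directed path, including $v$. No edge leaves $X$, and $u\notin X$ by acyclicity. By \eqref{current} for the indicator vector of $X$, the edges of $H$ entering $X$ contribute exactly $-1$ to $\sum(\varphi_i-\varphi_j)$. Thus they contribute at least $1$ to $\ell$, and the remaining edges contribute at most $\ell-1$ to the sum.
\end{proof}

The next inequality is responsible for the constant in Theorem~\ref{Theo1}. The idea is to test \eqref{current} against the ranks of the potentials.

\begin{proposition} \label{Prop2}
For $\kappa>0$, let $h(\kappa)=\sum_{d=1}^{\infty}d\,(\kappa-d)_+$. Then $h(\kappa)\leq\kappa^3/6$, and for all $H$, $u$ and $v$,
\[
\kappa\ell\leq n-1+h(\kappa)R.
\]
\end{proposition}

\begin{proof}
Write $\kappa=k+t$ with an integer $k\geq0$ and $0\leq t<1$. Then $h(\kappa)=(k^3-k)/6+tk(k+1)/2$, so
\[
\kappa^3-6h(\kappa)=k(1-3t+3t^2)+t^3\geq0.
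\]

Number the vertices such that $u=1$, $v=n$ and $\varphi_1\leq\dots\leq\varphi_n$. The \emph{span} of an edge $e=ij$ with $i<j$ is $d_e=j-i$. For $1\leq s<n$, let
\[
\delta_s=\varphi_{s+1}-\varphi_s \qquad\text{and}\qquad E_s=\{ij\in H: i\leq s<j\}.
\]
The potential difference along an edge is the sum of $\delta_s$ over the cuts $E_s$ containing it. Therefore
\[
\sum_s\delta_s=R,\qquad \sum_s\delta_s|E_s|=\ell,\qquad \sum_s\delta_s\sum_{e\in E_s}d_e=n-1,
\]
where the last identity is \eqref{current} with $x_i=i$. It follows that
\begin{equation} \label{sweep}
\kappa\ell-(n-1)=\sum_s\delta_s\sum_{e\in E_s}(\kappa-d_e).
\end{equation}
Since $H$ is simple, $E_s$ has at most $d$ edges of span $d$. Consequently,
\begin{equation} \label{cut}
\sum_{e\in E_s}(\kappa-d_e)_+\leq h(\kappa),
\end{equation}
and the right-hand side of \eqref{sweep} is at most $h(\kappa)R$.
\end{proof}

The bound cannot be tight on the cuts close to $u$, because the whole current has to arrive at a single vertex. This causes the second term in Theorem~\ref{Theo1}.

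\begin{proposition} \label{Prop3}
Let $\kappa=(6(n-1))^{1/3}$. Uniformly in $H$, $u$ and $v$,
\[
S:=(n-1)(1+R)-\kappa\ell\;\geq\;\frac{\sqrt{n}}{4}-O(n^{1/3}).
\]
\end{proposition}

\begin{proof}
Keep the notation of the previous proof. By \eqref{sweep}, \eqref{cut} and $h(\kappa)\leq n-1$,
\begin{equation} \label{slack}
S=\sum_s\delta_s\sigma_s,\quad\text{where}\quad \sigma_s=n-1-\sum_{e\in E_s}(\kappa-d_e)\geq\sum_{e\in E_s}(d_e-\kappa)_+\geq0.
\end{equation}
We may assume $n\geq16$. Let $q=\lfloor\sqrt{n}/2\rfloor$. By \eqref{current} for the indicator vector of $u$, the potentials of the neighbours of $u$ add up to $1$.

First, suppose that the neighbours $j>q$ account for at least half of this sum. Their edges to $u$ have span at least $q$, so \eqref{slack} yields
\[
S\geq\sum_{e=ij\in H}|\varphi_i-\varphi_j|\,(d_e-\kappa)_+\geq\frac{q-\kappa}{2}=\frac{\sqrt{n}}{4}-O(n^{1/3}).
\]

Otherwise, the neighbours $j\leq q$ account for at least half, which implies $\sum_{s<q}\delta_s=\varphi_q\geq1/(2q)$. Let $E_s'$ consist of the edges of $E_s$ with span at most $\kappa$. Using \eqref{cut} for $\kappa/2$, we get
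\[
\sum_{e\in E_s}(\kappa-d_e)\leq 2\sum_{e\in E'_s}\left(\frac{\kappa}{2}-d_e\right)+\sum_{e\in E'_s}d_e\leq\frac{n-1}{4}+\sum_{e\in E'_s}d_e.
\]
If $s<q$, both endpoints of an edge in $E_s'$ are at most $q+\kappa$. All terms of \eqref{current} are nonnegative for $x_i=\min\{i,q+\kappa\}$, hence
\[
\sum_{s<q}\delta_s\sum_{e\in E_s'}d_e\leq x_n-x_1\leq q+\kappa.
\]
Keeping only the terms with $s<q$ in \eqref{slack}, we obtain
\[
S\geq\frac{3(n-1)}{4}\cdot\frac{1}{2q}-q-\kappa=\frac{\sqrt{n}}{4}-O(n^{1/3}). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo1}]
Let $\kappa=(6(n-1))^{1/3}$ and $U=(n-1)/\kappa=((n-1)^2/6)^{1/3}$. Proposition~\ref{Prop2} gives $\ell/(1+R)\leq U$, so the first claim follows from Proposition~\ref{Prop1}.

If $R\leq4$, then $\ell/(1+R)\leq U-S/(5\kappa)$, and by Proposition~\ref{Prop3} the subtracted term is at least a positive constant times $n^{1/6}$ for large $n$. If $R>4$, then Proposition~\ref{Prop2} with $\kappa/2$ gives
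\[
\ell\leq U\left(2+\frac{R}{4}\right)\leq\frac35\,U(1+R).
\]
The refined upper bound holds in both cases.

For the lower bound, we use a graph in which most cuts contain all edges up to a given span, as the case of equality in \eqref{cut} suggests.

\begin{example} \label{Examp1}
Let $q=\lceil\sqrt{n}\rceil$, $k=\lfloor(6n)^{1/3}\rfloor$ and $N=n-2q-2$, where $n$ is so large that $N\geq2k$. The alternatives are $u$, $v$, the numbers $1,\dots,N$, and the elements of two sets $P$ and $Q$ of size $q$. There is a \emph{band edge} $i\to j$ whenever $1\leq i<j\leq N$ and $j-i\leq k$. The other edges are
\[
\{u\}\to\{v\}\to P\to\{1,\dots,k\},\qquad \{N-k+1,\dots,N\}\to Q,\qquad \{u\}\to Q.
\]
Every edge points forward in the order $u,v,P,1,\dots,N,Q$, so the graph is acyclic.
\end{example}

Apply Proposition~\ref{Prop1} to the edge $u\to v$. Equation \eqref{current} for the indicator vectors of $\{v\}$, $\{v\}\cup P$, $\{u\}\cup Q$ and $\{u\}$ gives
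\[
\sum_{j\in P}(R-\varphi_j)=\sum_{j\in P}\sum_{i=1}^{k}(\varphi_j-\varphi_i)=\sum_{j\in Q}\sum_{i=1}^{k}(\varphi_{N+1-i}-\varphi_j)=\sum_{j\in Q}\varphi_j=1.
\]
Hence the edges of $H$ outside the band contribute $1+1+1-1=2$ to the sum in Proposition~\ref{Prop1}. The same equations show that
\[
\sum_{i=1}^{k}(R-\varphi_i)=\sum_{i=1}^{k}\varphi_{N+1-i}=\frac{k+1}{q},
\]
where all terms are nonnegative. Let $K=k(k+1)/2$. The contribution of the band edges telescopes to
\[
\sum_{i=1}^{k}(k+1-i)(\varphi_i-\varphi_{N+1-i})\geq KR-\frac{2k(k+1)}{q}=KR-\frac{4K}{q}.
\]
Therefore
\begin{equation} \label{lower}
y_v-y_u\geq\frac{K}{1+1/R}-\frac{4K}{q}-1=\frac{K}{1+1/R}-O(n^{1/6}).
\end{equation}

It remains to estimate $R$. Let $\mathbf{x}$ be $0$ on $\{v\}\cup P$ and $N+1$ on $\{u\}\cup Q$, and let $x_i=i$ for $1\leq i\leq N$. With $I=\sum_{d=1}^kd^2$, we have $\sum_{ij\in H}(x_i-x_j)^2\leq(N+2q)I\leq nI$. Moreover, $\sum_{ij\in H}(\varphi_i-\varphi_j)^2=R$ by \eqref{current}. The Cauchy--Schwarz inequality in \eqref{current} now gives $(N+1)^2\leq nIR$, that is,
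\[
\frac1R\leq\frac{I}{n}\left(1+O(n^{-1/2})\right).
\]
Since $K=O(n^{2/3})$, replacing $1/R$ by $I/n$ in \eqref{lower} costs at most $O(n^{1/6})$.

Finally, write $k+1/2=\tau(6n)^{1/3}$, so that $\tau=1+O(n^{-1/3})$. Then $K=(k+1/2)^2/2-1/8$ and $I\leq(k+1/2)^3/3=2n\tau^3$. Thus
\[
\frac{K}{1+I/n}\geq\left(\frac{n^2}{6}\right)^{1/3}\frac{3\tau^2}{1+2\tau^3}-\frac18=\left(\frac{n^2}{6}\right)^{1/3}-O(1),
\]
because $1+2\tau^3-3\tau^2=(\tau-1)^2(2\tau+1)=O(n^{-2/3})$.
\end{proof}

\begin{remark}
The family of \cite[Section 3]{CR2016} has $m$ layers of size $k$, hence $n=km+2$. The violation computed there is
\[
y_v-y_u=\frac{k^2(m-1)-2k-m+1}{k^2+2k+m-1}.
\]
For fixed $k$, this tends to $k^2-1$ as $m\to\infty$, so both parameters have to grow for an unbounded violation. The expression is below $(k/n+1/k^2)^{-1}\leq(4n^2/27)^{1/3}$, and is asymptotic to the last value when $k\sim(2n)^{1/3}$. Thus the layered family can be tuned to reach the correct exponent, but not the correct constant.
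\end{remark}

\begin{remark}
That $LLSM$ satisfies $LOP$ for $n\leq6$ was established in \cite{CR2016} by enumeration. It also follows from Proposition~\ref{Prop2}: as $h(5/2)=5/2$, we have $\ell\leq2+R$ for $n\leq6$, and Proposition~\ref{Prop1} gives $y_v\leq y_u$. Since there is a counterexample with $n=7$ \cite{CR2016}, the same inequality yields both the exact threshold and the asymptotic constant.
\end{remark}

Theorem~\ref{Theo1} also determines the worst competitive ratio of electrical routing on simple unweighted graphs.

\begin{corollary}
Among all connected simple graphs on $n$ vertices, the largest total absolute flow of a unit current between the endpoints of an edge is $V(n)+2=(n^2/6)^{1/3}-\Theta(n^{1/6})$.
\end{corollary}

\begin{proof}
For a bridge, the total is $1=y_v-y_u+2$. For any other edge $uv$, let $H$ be the rest of the graph. The unit current in the whole graph has potential $\varphi/(1+R)$, so the total is $(\ell+R)/(1+R)$. By Proposition~\ref{Prop1}, this is at least $y_v-y_u+2$ for every acyclic orientation containing $u\to v$. To get equality, list $u$ first and then the other vertices in nonincreasing order of $\varphi$, and orient all edges forward. The edges of $H$ at $u$ contribute $-1$ to the sum in Proposition~\ref{Prop1}, and the others contribute $\ell-1$.
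\end{proof}

We turn to the number of violations.

\begin{theorem} \label{Theo2}
If $LLSM$ reverses an edge of $G$, then it respects at least nine edges. For every $M\geq10$, there is a graph $G$ with $M$ edges of which $LLSM$ reverses $M-9$.
\end{theorem}

\begin{proof}
For an edge $e=(i\to j)$, let $\Delta_e=y_i-y_j$. Let $\mu$ be the number of edges with $\Delta_e>1$, and $\nu$ the number with $0<\Delta_e\leq1$.

Suppose that $u\to v$ is reversed, and define $X$ as in the proof of Proposition~\ref{Prop1}. By \eqref{normal}, the residuals $1-\Delta_e$ of the edges entering $X$ add up to zero. The residual of $u\to v$ exceeds $1$, hence $\sum_e(\Delta_e-1)_+>1$. Thus $\mu\geq1$, and by the Cauchy--Schwarz inequality,
\[
\sum_{e:\,\Delta_e>1}\Delta_e(\Delta_e-1)=\sum_{e:\,\Delta_e>1}\left[(\Delta_e-1)+(\Delta_e-1)^2\right]>1+\frac1\mu.
\]
On the other hand, \eqref{normal} with $\mathbf{x}=\mathbf{y}$ says that $\sum_e\Delta_e(1-\Delta_e)=0$. At most $\nu$ terms of this sum are positive, and none exceeds $1/4$. Therefore $\nu>4+4/\mu$, and $\mu+\nu>4+\mu+4/\mu\geq8$.

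The bound is attained by subdividing the reversed edge in a graph with eight alternatives from \cite[Section 3]{CR2016}.

\begin{example} \label{Examp2}
Take the nine edges
\[
\{2\}\to\{3,4\}\to\{5\},\qquad 5\to6\to7,\qquad 5\to8,\qquad \{1\}\to\{7,8\},
\]
and add a directed path from $1$ to $2$ with $p=M-9$ edges and $p-1$ new vertices.
\end{example}

Let $F=(5p+12)/(5p+11)$. Prescribe the residuals $1-\Delta_e$ as follows:
\begin{itemize}
\item $F$ on the edges of the path, and $F/2$ on the four edges between $2$ and $5$;
\item $(2F+1)/5$ on $5\to6$ and $6\to7$, and its negative on $1\to7$;
\item $(3F-1)/5$ on $5\to8$, and its negative on $1\to8$.
\end{itemize}
The resulting numbers $\Delta_e$ are the differences of a vector $\mathbf{y}$, as all four routes between $1$ and $5$ give $y_1-y_5=(6F-2)/5$. At each vertex, the incoming and the outgoing residuals have the same sum, so \eqref{normal} holds. Every edge of the path has $\Delta_e=-1/(5p+11)<0$.
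\end{proof}

\section{The worst violations and the Eigenvector Method} \label{Sec4}

For $EM$, the worst ratio is much smaller, and it has a bound that does not involve $b$.

\begin{notation}
Let $\displaystyle\gamma(b)=\int_0^1b^{-2x}\,dx=\frac{1-b^{-2}}{2\ln b}$. Note that $\gamma(b)<1$.
\end{notation}

\begin{theorem} \label{Theo3}
For all $n\geq2$ and $b>1$, we have $\rho^{EM}(n,b)<\gamma(b)\,n$. For every fixed $b>1$,
\[
\rho^{EM}(n,b)\geq\gamma(b)\,n-O(n^{3/4}\ln n).
\]
\end{theorem}

We avoid computing the optimal completion by putting its first-order conditions into a symmetric form. This combines two standard tools, the derivative of a simple eigenvalue and the diagonal similarity that makes the left and right Perron eigenvectors equal.

\begin{proposition} \label{Prop4}
Let $[\tilde a_{ij}]$ be the optimal completion of $\mathbf{A}(G,b)$, with Perron eigenvalue $\lambda$ and positive right and left eigenvectors $\mathbf{w}$ and $\mathbf{g}$. Define
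\[
z_i=\sqrt{g_iw_i},\qquad \pi_i=\sqrt{w_i/g_i},\qquad \theta_{ij}=-\theta_{ji}=\ln\left(\tilde a_{ij}\pi_j/\pi_i\right),
\]
where the eigenvectors are scaled such that $\sum_iz_i=\lambda$. Then:
\begin{enumerate}
\item[(a)] $\theta_{ij}=0$ if $a_{ij}$ is missing;
\item[(b)] $\tilde a_{ij}w_j/w_i=e^{\theta_{ij}}z_j/z_i$ for all $i,j$;
\item[(c)] $\sum_je^{\theta_{ij}}z_j=\sum_je^{-\theta_{ij}}z_j=\lambda z_i$ for all $i$;
\item[(d)] $z_i\geq1$ and $\theta_{ij}\leq\ln\lambda$ for all $i,j$. In particular, $\lambda\geq n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The derivative of the Perron eigenvalue with respect to the entry $(i,j)$ is $g_iw_j/(\mathbf{g}^\top\mathbf{w})$. For a missing pair, optimality therefore gives $g_iw_j=g_jw_i/\tilde a_{ij}^2$. This means $\tilde a_{ij}=\pi_i/\pi_j$, which is (a).

Parts (b) and (c) follow from $w_i=z_i\pi_i$, $g_i=z_i/\pi_i$ and the two eigenvector equations.

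The average of the two sums in (c) is $\sum_jz_j\cosh\theta_{ij}\geq\sum_jz_j=\lambda$, so $z_i\geq1$. Part (c) also gives $e^{\theta_{ij}}z_j\leq\lambda z_i$ and $e^{\theta_{ij}}z_i\leq\lambda z_j$. Their product shows that $e^{\theta_{ij}}\leq\lambda$.
\end{proof}

Both lower bounds of this section come from the following graphs.

\begin{example} \label{Examp3}
Let $p,k\geq1$, $m\geq2$ and $N\geq0$. Take a directed path $u_0\to u_1\to\dots\to u_p$ and disjoint sets $C_1,\dots,C_m$ of $k$ further vertices each, with
\[
\{u_p\}\to C_1\to C_2\to\dots\to C_m \qquad\text{and}\qquad \{u_0\}\to C_m.
\]
If $N\geq1$, add a transitive tournament $T$ on $N$ new vertices, and a single edge from $u_0$ to a vertex of $T$. There are $n=p+1+km+N$ alternatives. The case $p=1$, $N=0$ is the layered family of \cite{CR2016}.
\end{example}

\begin{notation}
In Example~\ref{Examp3}, denote the sets $\{u_0\},\dots,\{u_p\},C_1,\dots,C_m$ by $B_0,\dots,B_{p+m}$, and let $B_{p+m+1}=B_0$. As the optimal completion is unique, $\mathbf{z}$ and $\theta$ are invariant under permutations within each $B_s$. Let $\zeta_s$ be the value of $\mathbf{z}$ on $B_s$, and let $\alpha_s$ be the value of $\theta_{ij}$ for $i\in B_s$, $j\in B_{s+1}$. For $0\leq s<p$, put $r_s=b\,w_{u_{s+1}}/w_{u_s}$.
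\end{notation}

\begin{proposition} \label{Prop5}
In Example~\ref{Examp3}, every $\alpha_s$ is positive, and there is a number $F>0$ such that
\begin{align}
\alpha_0+\dots+\alpha_{p+m}&=(p+m-1)\beta, \label{ring}\\
2\alpha_s\leq2\sinh\alpha_s&\leq\frac{F}{|B_s||B_{s+1}|} &&(0\leq s\leq p+m), \label{link}\\
F&=r_s\zeta_s^2-\zeta_{s+1}^2/r_s &&(0\leq s<p), \label{flow}\\
(\lambda-r_s)\zeta_s&\leq\lambda &&(0\leq s<p). \label{row}
\end{align}
\end{proposition}

\begin{proof}
Choose one vertex from each $B_s$. Along the cycle so obtained, the factors $\pi_i$ cancel, $p+m$ entries of the matrix equal $b$, and the last one equals $1/b$. This proves \eqref{ring}.

The numbers $f_{ij}=2z_iz_j\sinh\theta_{ij}$ satisfy $f_{ij}=-f_{ji}$. By Proposition~\ref{Prop4}, they vanish on the missing pairs, and $\sum_jf_{ij}=0$ for each $i$. Summing over $i\in T$ shows that $f$, and hence $\theta$, is zero on the edge joining $u_0$ to $T$. Summing over $i\in B_s$ then shows that
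\[
F=2|B_s||B_{s+1}|\,\zeta_s\zeta_{s+1}\sinh\alpha_s
\]
does not depend on $s$. So all $\alpha_s$ have the sign of $F$, which is positive by \eqref{ring}. Now \eqref{link} follows from $z_i\geq1$.

For $s<p$, Proposition~\ref{Prop4}(b) gives $e^{\alpha_s}=r_s\zeta_s/\zeta_{s+1}$, which turns the formula for $F$ into \eqref{flow}. Furthermore, $\theta_{u_sj}\leq0$ for all $j\neq u_{s+1}$. Hence Proposition~\ref{Prop4}(c) yields $\lambda\zeta_s\leq r_s\zeta_s+\sum_jz_j=r_s\zeta_s+\lambda$, which is \eqref{row}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo3}]
Consider the complete $n\times n$ pairwise comparison matrix with $b$ everywhere above the diagonal. Substitution shows that the vector with coordinates $b^{-2i/n}$ is an eigenvector with eigenvalue
\[
\lambda_n=1+b\sum_{d=1}^{n-1}b^{-2d/n}\leq bn.
\]
The vector is positive, so $\lambda_n$ is the Perron eigenvalue. Comparing the sum with an integral, we get
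\begin{equation} \label{tournament}
\gamma(b)n-1\leq\frac{\lambda_n-1}{b}<\gamma(b)n.
\end{equation}

After a topological sorting of $G$, this matrix is a completion of $\mathbf{A}(G,b)$. Thus $\lambda\leq\lambda_n$. For an edge $u\to v$, the eigenvector equation gives $\lambda w_u\geq w_u+bw_v$, so $w_v/w_u\leq(\lambda_n-1)/b<\gamma(b)n$.

For the lower bound, let $n$ be large, and take Example~\ref{Examp3} with
\[
p=1,\qquad k=\lceil n^{3/4}\rceil,\qquad m=\lceil 6\ln(bn)/\beta\rceil,\qquad N=n-km-2.
\]
The tournament will keep $\lambda$ close to $\lambda_n$, while the layers will force $r_0$ to be close to $\lambda$.

Since $r_0\leq\lambda\leq bn$, equation \eqref{flow} gives $F\leq bn\zeta_0^2$. By \eqref{link}, each of $\alpha_2,\dots,\alpha_m$ is at most $F/(2k^2)$. By Proposition~\ref{Prop4}(d), each of $\alpha_0$, $\alpha_1$ and $\alpha_{m+1}$ is at most $\ln(bn)\leq m\beta/6$. Hence \eqref{ring} implies
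\[
m\beta\leq\frac{m\beta}{2}+\frac{mbn\zeta_0^2}{2k^2},\qquad\text{so}\qquad \zeta_0^2\geq\frac{\beta k^2}{bn}\geq\frac{\beta}{b}\sqrt{n}.
\]
According to \eqref{row},
\[
\frac{w_{u_1}}{w_{u_0}}=\frac{r_0}{b}\geq\frac{\lambda}{b}\left(1-\frac1{\zeta_0}\right)\geq\frac{\lambda}{b}\left(1-O(n^{-1/4})\right).
\]
The Perron eigenvalue of a positive matrix is at least that of any principal submatrix. The submatrix of $T$ and \eqref{tournament} therefore give
\[
\lambda/b\geq\lambda_N/b\geq\gamma(b)N-1=\gamma(b)n-O(n^{3/4}\ln n),
\]
which completes the proof.
\end{proof}

The advantage of $EM$ in the size of the violations does not extend to their number.

\begin{theorem} \label{Theo4}
For every $b>1$, there is an integer $C(b)$ with the following property. For each $M>C(b)$, some graph $G$ with $M$ edges has at least $M-C(b)$ edges reversed by the $EM$ weights of $\mathbf{A}(G,b)$.
\end{theorem}

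\begin{proof}
Let
\[
k=\lceil4b/\beta\rceil,\qquad m=\lfloor12b/\beta\rfloor+4,\qquad C(b)=2k+(m-1)k^2.
\]
Example~\ref{Examp3} with $p=M-C(b)$ and $N=0$ has $M$ edges. As $b=e^\beta>\beta^2/2$, we have $n>km>48b^2/\beta^2>2b$. We claim that all edges of the path are reversed.

Suppose, on the contrary, that $r_s\leq b$ for some $s<p$. By \eqref{row} and $\lambda\geq n$,
\[
\zeta_s^2\leq(1-b/n)^{-2}\leq1+6b/n,
\]
where the second inequality uses $b/n\leq1/2$. Then \eqref{flow} and $\zeta_{s+1}\geq1$ give
\[
F\leq b-\frac1b+\frac{6b^2}{n}=2\sinh\beta+\frac{6b^2}{n}\leq4b.
\]
For each $t<p$, inequality \eqref{link} and the convexity of $\sinh$ on $[0,\infty)$ imply
\[
2\sinh\beta+\left(b+\frac1b\right)(\alpha_t-\beta)\leq2\sinh\alpha_t\leq F,
\]
hence $\alpha_t\leq\beta+6b/n$. For the other $m+1$ indices, \eqref{link} gives $\alpha_t\leq F/(2k)\leq\beta/2$. Substituting these bounds into \eqref{ring} and using $p<n$, we obtain
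\[
(p+m-1)\beta\leq p\beta+6b+\frac{(m+1)\beta}{2}.
\]
This means $m\leq3+12b/\beta$, contrary to the choice of $m$.
\end{proof}

\section{Conclusion} \label{Sec5}

The axiom $LOP$ does not separate the two methods, since both fail it. Counting the violations hardly separates them either: for fixed $b$, each can reverse all but a bounded number of the comparisons. The sizes of the worst violations, however, are very different. With $EM$, the loser of a comparison always receives less than $n$ times the weight of the winner. With $LLSM$, the factor can be exponential in $n^{2/3}$.

Three questions remain open:
\begin{enumerate}
\item
Does $\left((n^2/6)^{1/3}-V(n)\right)/n^{1/6}$ converge, and if so, to what limit?
\item
What is the smallest possible $C(b)$ in Theorem~\ref{Theo4}, the counterpart of the number nine in Theorem~\ref{Theo2}?
\item
How does the worst violation ratio grow when the squares in the objective function of $LLSM$ are replaced by another power greater than one?
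\end{enumerate}

\end{document}
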